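# Optimal Adaptive Sampling for Low-Rank Matrix Approximation: Bayes Optimality and the Sharp Constant for Power-Law Spectra

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider low-rank approximation of a matrix $A$ from matrix-vector products when the sampling covariance may change after each product. Rathnashyam, Boullé, and Townsend [1] proposed sampling from the row space of the current approximation, and observed errors close to those of the best approximation of the same rank. We prove that this rule is optimal in two senses. First, for a large class of rotation-invariant priors, it is at least as accurate as every adaptive strategy, in every unitarily invariant norm, once it is given half a round of extra samples. This holds in every dimension. Second, when $\sigma_j(A)\sim j^{-\alpha}$, its squared Frobenius error after $N$ samples is asymptotically $c_\alpha$ times the best rank-$N$ error, where

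$$c_\alpha=\frac12\left(\frac{\sqrt\pi\,\Gamma(1+\frac1{2\alpha})}{\Gamma(\frac12+\frac1{2\alpha})}\right)^{2\alpha}<2 .$$

For $\alpha\ge1$, no adaptive strategy has a smaller worst-case constant. In particular, the optimal constant for the spectrum of a two-dimensional elliptic solution operator is $\pi^2/8$.

## 1 Introduction

When $A$ is the solution operator of a PDE, each product with $A$ costs a simulation or an experiment. One then wants to know which input to try next, and how small an error $N$ inputs can give. The randomized SVD (rSVD) [2] uses standard Gaussian inputs, and the generalized rSVD [3] uses a fixed covariance that encodes prior knowledge. Rathnashyam, Boullé, and Townsend [1] learn the covariance from the intermediate approximations instead.

Their work leaves two questions. They motivate the update by Bayesian experimental design, but do not show that it is a good design. They also measure its error against the best approximation whose rank equals the *total* number of samples. The usual relative-error bounds require oversampling and do not determine this ratio. We answer both questions.

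**Main Contributions.**

1. We prove that $t$ rounds of $\ell$ samples are at least as accurate as any fully adaptive strategy with $t\ell-\ell/2$ samples, under each prior in an infinite-dimensional family (Theorem 4). The comparison holds for all singular values of the error simultaneously.
2. We find the asymptotic error of the algorithm on every matrix with $\sigma_j\sim j^{-\alpha}$, $\alpha>1/2$, with no assumption on singular vectors or gaps (Theorem 5). In the Frobenius norm, the limiting ratio to the best rank-$N$ error is less than $\sqrt2$.
3. We prove a matching lower bound for all adaptive strategies when $\alpha\ge1$ (Theorem 6). This determines the minimax error including its constant. By Weyl's law, it covers the decay rates of second-order elliptic problems in one and two dimensions.

## 2 Background and related works

For non-adaptive sampling, Epperly and Webber [4] proved that rotation-invariant test matrices are minimax optimal for the rSVD. Dereziński et al. [5] gave a deterministic equivalent for the error on a given spectrum.

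The update of [1] generates a block Krylov space (Lemma 2). Upper bounds for block Krylov methods appear in [6, 7, 8]. Lower bounds for rank-$k$ approximation by Bakshi and Narayanan [9] and Zhang et al. [10] match them up to constant or logarithmic factors, on specially constructed spectra. Chewi et al. [11] simulate any $N$ adaptive queries to a rotation-invariant matrix by $O(N^2)$ Krylov queries. For our priors and our problem, Theorem 4 reduces this to $N+1$. Braverman et al. [12] showed that the Schur complement left by adaptive queries to a Wishart matrix is again Wishart. That identity is the equality case of our Lemma 9(a).

The proof of Theorem 5 adapts the constrained equilibrium problem of Rakhmanov [13], which Kuijlaars [14] used to describe the eigenvalues found by the single-vector Lanczos method. Mixtures of arcsine laws are standard in that theory [15]. Hanke [16] analyzed the convergence of an extreme Ritz value for elliptic operators. Our setting requires random blocks, repeated singular values, and control of the Frobenius error on an unbounded rescaled spectrum. To our knowledge, neither the Bayes optimality nor the minimax constant was known.

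## 3 Adaptive Sampling

All matrices are real, $A$ is $m\times n$ with $m\ge n$, and $A_N$ is a best rank-$N$ approximation. We use the access model of [1].

**Definition 1.** An *$N$-sample strategy* chooses $\omega_1,\dots,\omega_N$ one at a time. After choosing $\omega_k$, it observes $A\omega_k$ and the orthogonal projection of $A$ onto $\operatorname{span}(A\omega_1,\dots,A\omega_k)$. Equivalently, it observes $A\omega_k$ and $A^*A\omega_k$. Its choices, and its output $\widehat A$, are arbitrary measurable functions of a random seed and earlier observations. The output may have any rank.

A strategy costs $N$ forward and $N$ adjoint products. We call its seed and observations the *transcript*, and write $Q$ for an orthonormal basis of $\operatorname{span}(A\omega_1,\dots,A\omega_N)$.

### 3.1 Algorithm

We study the algorithm of [1] with the covariance update in its Equation (2).

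> **Algorithm 1.** Given a block size $\ell$ and a number of rounds $t$, set $C=I$. For $k=1,\dots,t$:
>
> 1. Draw $\Omega_k$ with $\ell$ independent $\mathcal N(0,C)$ columns.
> 2. Let $Q$ be an orthonormal basis of $[A\Omega_1,\dots,A\Omega_k]$ and set $\widehat A^{(k)}=QQ^*A$.
> 3. Replace $C$ by the orthogonal projector onto the row space of $\widehat A^{(k)}$.
>
> Return $\widehat A^{(t)}$.

**Lemma 2.** Almost surely, the final $Q$ spans the range of $[A\Omega_1,(AA^*)A\Omega_1,\dots,(AA^*)^{t-1}A\Omega_1]$.

## 4 Theoretical Analysis

Proofs are in Appendix A. The standard results that they use are stated in Appendix B. We use none of the error bounds of [1].

### 4.1 Notation

For random vectors, $r\preceq_{\rm st}r'$ means $\mathbf E\phi(r)\le\mathbf E\phi(r')$ for every bounded $\phi$ that is nondecreasing in each coordinate. We write $\Delta(r)=\prod_{i<j}|r_i-r_j|$. For $\alpha>1/2$, set

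$$s=2\alpha,\qquad \gamma=\frac1s,\qquad \rho=\frac{\sqrt\pi\,\Gamma(1+\gamma)}{\Gamma(\frac12+\gamma)},\qquad c_\alpha=\frac{\rho^s}{2}.$$

If $Y$ has the arcsine law on $[0,1]$, then $\mathbf EY^\gamma=1/\rho$. Hence $c_\alpha=\mathbf EY/(\mathbf EY^\gamma)^{1/\gamma}$, which increases from $1$ to $2$ as $\alpha$ goes from $1/2$ to $\infty$.

### 4.2 Optimal sampling under a prior

**Definition 3.** A function $V\in C^1(0,\infty)$ is *admissible* if $\int_0^\infty(1+x)^{n-1}e^{-V(x)}dx<\infty$ and, with $f(w)=V'(1/w)$,

$$f(w)\text{ is concave},\qquad f(w)/w\text{ is convex}.$$

The associated *prior* is the law of $A=UM^{1/2}$. Here $M\succ0$ has density proportional to $e^{-\operatorname{Tr}V(M)}$, and $U$ is an independent uniformly random $m\times n$ matrix with orthonormal columns.

The two shape conditions hold for every nonnegative combination of

$$\pm\log x,\qquad \log(x+c)\ \ (c>0),\qquad x^{\pm p}\ \ (0<p\le1),\qquad(\log x)^2 .$$

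This includes the Wishart, inverse Wishart, matrix $F$, and log-normal ensembles. It also includes priors with power-law spectra (Appendix A.4).

**Theorem 4 (Bayes optimality).** Draw $A$ from an admissible prior, and suppose $N+\ell/2\le t\ell<n$. For every $N$-sample strategy, the ordered singular values satisfy

$$\sigma(A-\widehat A^{(t)})\preceq_{\rm st}\sigma(A-QQ^*A),$$

where $Q$ is the basis of that strategy. Moreover, its output $\widehat A$ satisfies

$$\mathbf E\|A-\widehat A^{(t)}\|^q\le\mathbf E\|A-\widehat A\|^q$$

for every unitarily invariant norm and every $q\ge1$.

The competitor may know $V$, while Algorithm 1 does not use it. For $\ell=1$, one extra sample suffices. In general, $t$ rounds attain at least a fraction $1-1/(2t)$ of the sample efficiency of full adaptivity.

### 4.3 Analysis of Algorithm 1 for power-law spectra

**Theorem 5.** Let $\alpha>1/2$, $K\ge1$, and $\epsilon>0$. There is $t_0$ such that the following holds whenever $t\ge t_0$, $\ell\ge e^t$, $N=t\ell$, and $n\ge e^tN$. If $\sigma_j(A)\le Kj^{-\alpha}$ for all $j$, and

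$$|j^\alpha\sigma_j(A)-1|\le e^{-t}\qquad\text{for } e^{-t}N\le j\le e^tN,$$

then

$$\left|\frac{\mathbf E\|A-\widehat A^{(t)}\|_F^2}{\|A-A_N\|_F^2}-c_\alpha\right|\le\epsilon .$$

The number of rounds does not grow with $N$. For any fixed singular value sequence with $\sigma_j\sim Cj^{-\alpha}$, the hypotheses hold after rescaling once $\ell$ and $n/N$ are large. We have not optimized the factors $e^t$.

### 4.4 Lower bound for adaptive sampling

Let $\mathcal W_\delta$ be the set of $m\times n$ matrices with $|j^\alpha\sigma_j-1|\le\delta$ for all $j\le n$.

**Theorem 6.** Let $\alpha\ge1$ and $\epsilon,\delta>0$. There are $N_0$ and $L$ such that, for $N\ge N_0$, $n\ge LN$, and $m\ge2n$, every $N$-sample strategy has an input $A\in\mathcal W_\delta$ with

$$\mathbf E\|A-\widehat A\|_F^2\ge(c_\alpha-\epsilon)\|A-A_N\|_F^2 .$$

For $\alpha>1$, it suffices that $m\ge n$. For $\alpha=1$, the bound holds for every algorithm that makes $2N$ adaptive products with $A$ or $A^*$, on arbitrary vectors and in any order.

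Taking $\ell=\lfloor N/t\rfloor$ in Theorem 5 gives the minimax error.

**Corollary 7.** Let $\alpha\ge1$, and let $N\to\infty$ with $n/N\to\infty$ and $m\ge2n$. The upper and lower limits of

$$\inf_{N\text{-sample strategies}}\ \sup_{A\in\mathcal W_\delta}\ \frac{\mathbf E\|A-\widehat A\|_F^2}{\|A-A_N\|_F^2}$$

both tend to $c_\alpha$ as $\delta\to0$.

### 4.5 Randomized Nyström Approximation

The Nyström approximation of $M=A^*A$ from a test matrix $\Omega$ has residual

$$M-M\Omega(\Omega^*M\Omega)^+\Omega^*M=A^*(I-QQ^*)A$$

(see [4, Fact 3.5]). A product with $M$ reveals no more than a sample in Definition 1, and there is no separate adjoint query.

Therefore block Lanczos is Bayes optimal among all adaptive Nyström methods, in every unitarily invariant norm, up to $\ell/2$ products. For eigenvalues $j^{-2\alpha}$ with $\alpha\ge1$, the minimax ratio of the Nyström trace error to the best rank-$N$ trace error is $c_\alpha$.

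## 5 Numerical values

The table evaluates our formula; we ran no experiments. For comparison, the deterministic equivalent of [5] gives the ratio $b_\alpha=(s-1)(\pi\gamma/\sin\pi\gamma)^s$ for the rSVD. A second-order elliptic solution operator in dimension $D$ has $\alpha=2/D$.

| $\alpha$ | Example | Algorithm 1: $\sqrt{c_\alpha}$ | rSVD: $\sqrt{b_\alpha}$ |
|---|---|---|---|
| $2/3$ | $D=3$ | $1.045$ | $1.288$ |
| $1$ | $D=2$ | $\pi/\sqrt8\approx1.111$ | $\pi/2\approx1.571$ |
| $2$ | $D=1$ | $1.215$ | $2.137$ |
| $\to\infty$ | | $\to\sqrt2$ | $\sim\sqrt{2\alpha}$ |

The row $\alpha=2$ corresponds to the first experiment of [1].

## 6 Conclusions

Sampling from the row space of the current approximation is Bayes optimal up to half a round, and it attains the exact minimax constant for power laws with $\alpha\ge1$.

Two cases remain open. For $1/2<\alpha<1$, we show only that the minimax constant lies in $[1,c_\alpha]$, where $c_\alpha<\pi^2/8$; the lower endpoint follows from Lemma 8(i). For $\alpha>1$, our lower bound does not cover adjoint products with vectors outside the span of the observed outputs.

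## A Proofs

### A.1 Proof of Lemma 2

Let $\mathcal K_k$ be the Krylov space of depth $k$, and suppose $Q$ spans $\mathcal K_k$ after round $k$. The columns of $A\Omega_{k+1}$ are independent Gaussian vectors with support $AA^*\mathcal K_k$. We have $\mathcal K_k+AA^*\mathcal K_k=\mathcal K_{k+1}$ and $\dim(\mathcal K_{k+1}/\mathcal K_k)\le\ell$. So these $\ell$ vectors span the quotient almost surely. ∎

### A.2 Proof of Theorem 4

We may assume that the queries are orthonormal, since orthonormalizing them, and replacing redundant ones by new directions, loses no information. Let $Z$ be the matrix of queries and $Z_\perp$ a transcript-measurable orthonormal complement. Write $M$ in blocks in the basis $[Z,Z_\perp]$, and set

$$R=M_{22}-M_{21}M_{11}^{-1}M_{12}.$$

Then $A^*(I-QQ^*)A=Z_\perp RZ_\perp^*$ and $(M^{-1})_{22}=R^{-1}$. The transcript determines $M_{11}$ and $M_{21}$.

**Lemma 8.** Let $A=UM^{1/2}$, with $U$ uniform and independent of $M\succ0$.

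(i) For every unitarily invariant norm and $q\ge1$,
$$\mathbf E[\|A-\widehat A\|^q\mid M,\text{transcript}]\ge\|(I-QQ^*)A\|^q.$$

(ii) If $M$ has density proportional to $e^{-\operatorname{Tr}V(M)}$, then so does $M_{22}$ given the transcript.

**Proof.** We claim that, given $M$ and the first $k$ observations, the law of $A$ is invariant under left multiplication by orthogonal matrices fixing $A\omega_1,\dots,A\omega_k$. Assume this for $k$. Then $A\omega_{k+1}$ has a component in the span of the earlier outputs, and an orthogonal component with uniformly random direction. The first component, and the length of the second, are determined by the earlier outputs and the numbers $\omega_i^*M\omega_j$. Conditioning on $A\omega_{k+1}$ preserves invariance under its stabilizer, which proves the claim.

Apply the claim to the reflection $2QQ^*-I$. It shows that $(I-QQ^*)A$ is conditionally symmetric. Its norm is determined by $M$ and the transcript, as is $QQ^*A-\widehat A$. Convexity gives (i).

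The same description shows that the vectors $A\omega_k$ can be simulated from the vectors $M\omega_k$ and independent randomness. Include that randomness in the seed. Now (ii) follows by induction. Given the past, the next query is a fixed unit vector in the range of $Z_\perp$. Rotating it to the first coordinate preserves Lebesgue measure on symmetric matrices, and the reply conditions on the first row and column of the unknown block. ∎

For $p\ge0$ and $d+p\le n$, let $\mathcal P_{d,p}$ be the law on $r_1>\dots>r_d>0$ with density proportional to

$$\Delta(r)\prod_ir_i^{\,p}e^{-V(r_i)}.$$

It is normalizable because $\Delta(r)\le\prod_i(1+r_i)^{d-1}$. By Fact B1, reweighting $\mathcal P_{d,p}$ by a nondecreasing function makes it stochastically larger. Reweighting by a nonincreasing function makes it stochastically smaller.

**Lemma 9.** Draw $A$ from an admissible prior, and let $r$ be the ordered eigenvalues of $R$.

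(a) For every $N$-sample strategy, $r\succeq_{\rm st}\mathcal P_{n-N,0}$.

(b) For Algorithm 1, $r\preceq_{\rm st}\mathcal P_{d,p}$, where $d=n-t\ell$ and $\ell/2\le p\le t\ell$.

(c) For an integer $p\ge1$, the largest $d$ coordinates of $\mathcal P_{d+p,0}$ stochastically dominate $\mathcal P_{d,p}$.

**Proof.** Write $R=O\operatorname{diag}(r)O^*$. Lebesgue measure becomes a constant multiple of $\Delta(r)\,dr\,dO$, with $dO$ Haar measure. The unit vector $u_i=Z_\perp Oe_i$ satisfies $u_i^*M^{-1}u_i=1/r_i$. Apply Jensen's inequality to the spectral measure of $M^{-1}$ at $u_i$, first with the concave function $f(w)$ and then with the convex function $f(w)/w$. This gives

$$u_i^*V'(M)u_i\le V'(r_i),\qquad u_i^*MV'(M)u_i\ge r_iV'(r_i).\tag{1}$$

(a) Given the transcript, $R$ is a translate of $M_{22}$. By Lemma 8(ii), the conditional density of $r$ relative to $\mathcal P_{n-N,0}$ is proportional to

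$$\int\exp\Big(\sum_iV(r_i)-\operatorname{Tr}V(M)\Big)\,dO .$$

For fixed $O$ we have $\partial M/\partial r_i=u_iu_i^*$. So the derivative of the exponent in $r_i$ is $V'(r_i)-u_i^*V'(M)u_i$, which is nonnegative by (1). The relative density is therefore nondecreasing.

(b) By Lemma 2, we may take the queries to be the block Lanczos basis $Z_1,\dots,Z_t$ of $M$ started at $\Omega_1$. It has $t\ell$ columns almost surely, since $M$ has simple eigenvalues and $\Omega_1$ is Gaussian.

Condition on the first $t-1$ rounds, which determine $Z_t$, and on $Z_t^*MZ_t$. Then $M_{11}$ is fixed and $M_{21}=[0,H]$, where $H$ is $d\times\ell$. By Lemma 8(ii), the pair $(H,R)$ has density proportional to $e^{-\operatorname{Tr}V(M)}$.

Substitute $H=O\operatorname{diag}(r)^{1/2}J$, which has Jacobian $\prod_ir_i^{\ell/2}$. In the basis $[Z,Z_\perp O]$ we then have $M=DM_0D$, where $D=I\oplus\operatorname{diag}(r)^{1/2}$ and $M_0$ depends only on $J$ and $M_{11}$. Thus, for fixed $J$,

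$$r_i\,\partial_{r_i}\operatorname{Tr}V(M)=u_i^*MV'(M)u_i\ge r_iV'(r_i)$$

by (1). The density of $r$ relative to $\mathcal P_{d,p}$ is proportional to

$$\prod_ir_i^{\ell/2-p}\int\exp\Big(\sum_iV(r_i)-\operatorname{Tr}V(M)\Big)\,dJ,$$

and this is nonincreasing.

(c) Integrate out the smallest $p$ coordinates $y$. The resulting density relative to $\mathcal P_{d,p}$ is proportional to

$$\int\Delta(y)\prod_je^{-V(y_j)}\prod_{i,j}(1-y_j/r_i)_+\,dy,$$

which is nondecreasing in $r$. ∎

**Proof of Theorem 4.** Take $d=n-t\ell$ and $p=t\ell-N\ge\ell/2$, so that $d+p=n-N$. Chain (b), (c), and (a). The remaining singular values of $A-\widehat A^{(t)}$ are zero, so the stochastic comparison follows. Unitarily invariant norms are nondecreasing in the singular values, and Lemma 8(i) gives the second assertion. ∎

### A.3 Proof of Theorem 5

It suffices to prove that the ratio tends to $c_\alpha$ along every sequence of instances with $t\to\infty$. Constants may depend on $s$ and $K$.

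Set $x_i=N^s\sigma_i^2$, $X=\operatorname{diag}(x_i)$, and $\nu_t=N^{-1}\sum_i\delta_{x_i}$. Let $\nu$ be the measure on $(0,\infty)$ with $\nu((x,\infty))=x^{-\gamma}$. The hypotheses give

$$x_i\le C(N/i)^s,\qquad\nu_t((x,\infty))\le Cx^{-\gamma}.\tag{2}$$

For fixed $x_0>0$ and large $t$, they also give

$$|\nu_t(I)-\nu(I)|\le C_{x_0}e^{-t}\quad\text{for every interval }I\subset[x_0,\infty).\tag{3}$$

Work in the basis of left singular vectors. By Lemma 2, $QQ^*$ is the projector $P$ onto the range of

$$\mathbf K=[X^{1/2}G,X^{3/2}G,\dots,X^{t-1/2}G],$$

where $G$ is an $n\times\ell$ standard Gaussian matrix with rows $g_i^*$.

Almost surely $\mathbf K$ has rank $N$, even after one row is deleted. To see this, split the indices in $(N,3N]$ into residue classes modulo $2\ell$. Each class has $t$ distinct positive values $x_i$. Choose $\ell$ classes that avoid the deleted row, and set $g_i=e_a$ on the $a$th class. This gives a nonsingular block Vandermonde minor, so that minor is nonzero for almost every $G$.

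Put $h_i=x_i(1-P_{ii})$. Then $N^s\|A-\widehat A^{(t)}\|_F^2=\sum_ih_i$, and $N^{s-1}\|A-A_N\|_F^2\to1/(s-1)$. We must show that

$$\frac1N\,\mathbf E\sum_ih_i\to\frac{\rho^s}{2(s-1)}.\tag{4}$$

**Step 1: the largest singular values.** Let $i_0=\lfloor t^{-2s}N\rfloor$ and $k=\lfloor\ell/2\rfloor\ge i_0$. Let $G_1$ be the first $k$ rows of $G$. For $i\le i_0$, the vector $X^{1/2}GG_1^+e_i$ lies in the range of $P$ and agrees with $\sqrt{x_i}e_i$ in its first $k$ coordinates. As in [2], Fact B3 gives

$$\mathbf Eh_i\le\frac{\sum_{j>k}x_j}{\ell-k-1}\le Ct^s .$$

These indices therefore contribute $O(t^{-s})$ to (4). For $i>i_0$ we have $h_i\le x_i\le\Xi:=Ct^{2s^2}$, and $N^{-1}\sum_{i>i_0}x_i$ is bounded by a power of $t$.

**Step 2: block Lanczos polynomials.** Block Gram–Schmidt applied to $\mathbf K$ gives orthonormal blocks $Q_1,\dots,Q_t$ and invertible matrices $B_0,\dots,B_{t-1}$. They satisfy $X^{1/2}G=Q_1B_0$ and $Q_{k+1}^*XQ_k=B_k$. Row $i$ of $Q_k$ is $\sqrt{x_i}\,g_i^*p_k(x_i)$, where $p_k$ is an $\ell\times\ell$ matrix polynomial of degree $k-1$.

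Let $T$ be the block tridiagonal compression of $X$ to the span of $Q_1,\dots,Q_{t-1}$. Its eigenvalues, the Ritz values, satisfy $\theta_j\le x_j$. Define

$$u_t(z)=\frac1N\log|\det(z-T)|,\qquad F_t=\frac1N\sum_{k=1}^{t-1}\log|\det B_k| .$$

Let $S(z)$ be the $(t-1,1)$ block of $(z-T)^{-1}$. The complementary minor of $z-T$ is block triangular, so

$$|\det S(z)|=\frac{\prod_{k=1}^{t-2}|\det B_k|}{|\det(z-T)|}.$$

The three-term recurrence reads $[p_1,\dots,p_{t-1}](z-T)=[0,\dots,0,p_tB_{t-1}]$, and $p_1=B_0^{-1}$. Hence $p_tB_{t-1}S=B_0^{-1}$, and

$$|\det B_0|\,|\det p_t(z)|=e^{N(u_t(z)-F_t)}.\tag{5}$$

We also have $\|S(z)\|_2\le1/\operatorname{Im}z$ and $|\det B_{t-1}|\le\prod_{i\le\ell}x_i\le(Ct^s)^\ell$. Therefore

$$u_t(z)-F_t\ge-\frac1t\log\frac{Ct^s}{\operatorname{Im}z}\qquad(\operatorname{Im}z>0).\tag{6}$$

By (2), $u_t(\mathrm i)$ is bounded above, so $F_t$ is bounded above as well.

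**Step 3: a bound on $h_i$.** Let $v(x)=(1,x,\dots,x^{t-1})^*\otimes I_\ell$, and set

$$\Theta(x)=v(x)^*(\mathbf K^*\mathbf K)^{-1}v(x)=\sum_{k=1}^tp_k(x)p_k(x)^*,\qquad\chi(x)=\operatorname{Tr}\Theta(x).$$

Thus $\chi$ is a polynomial of degree at most $2t-2$. Define $\Theta_i$ by the first formula with row $i$ of $\mathbf K$ deleted. Then $\Theta_i\succeq\Theta$, and $\Theta_i$ is independent of $g_i$. The Sherman–Morrison formula gives

$$1-P_{ii}=\big(1+x_i\,g_i^*\Theta_i(x_i)g_i\big)^{-1}.$$

Call $i$ *exceptional* if $g_i^*\Theta_i(x_i)g_i<e^{-\sqrt t}\operatorname{Tr}\Theta_i(x_i)$. By Fact B3, this has probability at most $2e^{-\sqrt t/2}$. Every other index satisfies

$$h_i\le e^{\sqrt t}/\chi(x_i).\tag{7}$$

By Cauchy–Binet and (2),

$$\mathbf E|\det B_0|^2=\ell!\sum_{|J|=\ell}\prod_{i\in J}x_i\le\ell!\,t^{s\ell}\prod_i(1+t^{-s}x_i)\le(C\ell t^s)^\ell .$$

Let $\mathcal E$ be the event that $|\det B_0|^{2/\ell}\le\ell e^{\sqrt t}$ and that at most $Ne^{-\sqrt t/4}$ indices $i\le tN$ are exceptional. Markov's inequality gives $\Pr(\mathcal E^c)\le3te^{-\sqrt t/4}$ for large $t$. On $\mathcal E$, the AM–GM inequality and (5) give

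$$\chi(x)\ge\ell\,|\det p_t(x)|^{2/\ell}\ge\exp\big(2t(u_t(x)-F_t)-\sqrt t\big).\tag{8}$$

By Step 1, the contribution of $\mathcal E^c$ to (4) vanishes. It now suffices to choose an arbitrary outcome in $\mathcal E$ for each $t$, and show that $N^{-1}\sum_{i>i_0}h_i$ has the limit in (4). We may pass to subsequences.

**Step 4: limiting measures.** The probability measures $\mu_t=N^{-1}\sum_iP_{ii}\delta_{x_i}$ satisfy $\mu_t\le\nu_t$ and are tight on $[0,\infty)$. Pass to a subsequence with $\mu_t\to\mu$ and $F_t\to F\in[-\infty,\infty)$. Then $\mu\le\nu$ on $(0,\infty)$.

The matrix $X$ differs by rank at most $2\ell$ from the direct sum of $T$ and the complementary compression. This has two consequences.

- The number of Ritz values in any interval exceeds the number of $x_i$ there by at most $2\ell$.
- $\operatorname{Tr}P(z-X)^{-1}-\operatorname{Tr}(z-T)^{-1}=O(\ell/\operatorname{Im}z)$, so $N^{-1}\sum_j\delta_{\theta_j}\to\mu$.

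With the tail bound (2), it follows that $u_t(z)\to u(z):=\int\log|z-y|\,d\mu(y)$ locally uniformly in the upper half-plane. The function $u$ is continuous up to $(0,\infty)$, since $\mu$ has locally bounded density there. By (6),

$$u\ge F\quad\text{on }(0,\infty).\tag{9}$$

**Step 5: convergence where $u>F$.** We prove the following claim. For each $x_0>0$ there is a constant $C_1$ with this property. If $I\subset[x_0,\infty)$ is an interval, $0<\eta\le1$, $c>0$, and

$$u_t(x+\mathrm i\eta)-F_t\ge C_1\eta+2c\quad\text{on $I$ for all large $t$},\tag{10}$$

then $N^{-1}\sum_{i>i_0,\ x_i\in I}h_i\to0$.

Let $\varphi(y)=\frac12\log(1+y^{-2})$, so that $\int_{\mathbb R}\varphi=\pi$ and

$$u_t(x+\mathrm i\eta)-u_t(x)=\frac1N\sum_j\varphi\Big(\frac{x-\theta_j}\eta\Big).\tag{11}$$

Divide $[x_0/2,\infty)$ into cells of length $1/t$. By (3) and Step 4, each cell contains at most $C_0\ell$ Ritz values, with $C_0$ depending only on $x_0$. Fix $x\in I$.

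Ritz values below $x_0/2$ contribute at most $2\eta^2/x_0^2$ to (11). Those outside the cell of $x$ and its two neighbors contribute at most

$$\frac{2C_0}t\sum_{k\ge1}\varphi\Big(\frac k{t\eta}\Big)\le\pi C_0\eta.$$

Set $C_1=2/x_0^2+\pi C_0$.

At most $3C_0\ell$ nearby Ritz values remain. If they contribute more than $c$, their average value of $\varphi$ exceeds $ct/(3C_0)$. By Jensen's inequality, the exponential of half this average is at most the average of $2|x-\theta_j|^{-1/2}$. That function has bounded integral over the cell. So this case occurs on a subset of the cell of measure at most $Ce^{-ct/(6C_0)}$.

Only polynomially many cells meet $[0,\Xi]$. Hence $u_t(x)-F_t\ge c$ on $I\cap[0,\Xi]$, outside a set of measure exponentially small in $t$. By (8), the set

$$\{x\in I\cap[0,\Xi]:\chi(x)<e^{ct}\}$$

also has exponentially small measure. It is a union of at most $2t$ intervals, because $\chi$ is a polynomial. By (3), it contains at most $Ne^{-c't}$ of the $x_i$, for some $c'>0$.

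These indices and the exceptional ones contribute at most $\Xi$ each, for a total of $o(N)$. The remaining $O(N)$ indices with $x_i\in I$ have $h_i\le e^{\sqrt t-ct}$ by (7). This proves the claim.

If $u(x)>F$, then (10) holds on a neighborhood of $x$ for small enough $\eta$ and $c$. Consequently

$$\mu=\nu\quad\text{on }\{x>0:u(x)>F\}.\tag{12}$$

Also, (2) gives $u_t(x+\mathrm i)\ge\frac12\log(x/2)$ for large $x$. So (10) holds with $x_0=\eta=1$ on a half-line $[x_1,\infty)$.

**Step 6: identifying $\mu$.** Let $\pi_y$ be the arcsine law on $[0,(\rho/y)^s]$. With $Y$ as in Section 4.1,

$$\int_0^\infty\pi_y((x,\infty))\,dy=\rho\,x^{-\gamma}\,\mathbf EY^\gamma=x^{-\gamma}.$$

Thus $\nu=\int_0^\infty\pi_y\,dy$. Define $\mu^\star=\int_0^1\pi_y\,dy$. Then $\mu^\star\le\nu$, with equality on $(\rho^s,\infty)$.

The logarithmic potential of an arcsine law is constant on its support and larger outside. So the potential $u^\star$ of $\mu^\star$ equals a constant $F^\star$ on $[0,\rho^s]$ and is at least $F^\star$ elsewhere.

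The constant $F$ is finite, since otherwise (12) would give $\mu$ infinite mass. By (9), $\mu$ has no atom at $0$. Both $\mu$ and $\mu^\star$ have finite logarithmic moments and finite energy. For $\zeta=\mu-\mu^\star$, (9) and (12) give

$$\int(u-F)\,d\zeta=\int_{u>F}(u-F)\,d(\nu-\mu^\star)\ge0,$$

$$\int(u^\star-F^\star)\,d\zeta=\int_{x>\rho^s}(u^\star-F^\star)\,d(\mu-\nu)\le0 .$$

Subtracting gives $\iint\log|x-y|\,d\zeta\,d\zeta\ge0$. By Fact B4, $\mu=\mu^\star$.

Finally, consider $N^{-1}\sum_{i>i_0}h_i$. Indices with $x_i<\epsilon'$ contribute $O(\epsilon'^{\,1-\gamma})$ by (2). Those with $x_i\ge x_1$ contribute $o(1)$ by Step 5. Weak convergence applies in between. Letting $\epsilon'\to0$, the limit is

$$\int x\,d(\nu-\mu^\star)=\int_1^\infty\frac12\Big(\frac\rho y\Big)^sdy=\frac{\rho^s}{2(s-1)}.$$

This is (4). ∎

### A.4 Proof of Theorem 6

We may assume that $\delta$ is small compared with $\epsilon$. Every $A\in\mathcal W_\delta$ satisfies

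$$\|A-A_N\|_F^2\le(1+\delta)^2N^{1-s}/(s-1).$$

We construct a hard random block $B$ and complete its spectrum with a known diagonal matrix.

**Lemma 10.** Let $\eta$ be a nonzero measure supported in $[a,b]\subset(0,\infty)$, with density at most $\gamma w^{\gamma-1}$. Let $B$ be a random $d\times d$ matrix with squared singular values $N^{-s}/w_i$. Suppose that $N^{-1}\sum_i\delta_{w_i}\to\eta$ in probability, and that all $w_i$ lie in a fixed compact subset of $(0,\infty)$ with probability tending to one. Then there is $L$ such that, for $n\ge LN$ and a deterministic diagonal matrix $D$ of size $n-d$, we have $B\oplus D\in\mathcal W_\delta$ with probability tending to one.

**Proof.** The singular values of $B$ are $y_i^{-\alpha}$, where $y_i=Nw_i^\gamma$. The function $H(y)=y-N\eta([0,(y/N)^s])$ is continuous, and it is nondecreasing by the density bound. Let $y_k'$ be the least solution of $H(y)=k$, and give $D$ the entries $(y_k')^{-\alpha}$ for $k\le n-d$.

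Merge the points $y_i$ with all the points $y_k'$. With probability tending to one, the number of merged points below $y$ is $y+o(N)$, uniformly in $y$. Below $cN$, for some $c>0$, the merged points are exactly the positive integers. So the $j$th point is $j(1+o(1))$, uniformly in $j$. For large $L$, the first $n$ points include every $y_i$. ∎

Products with $B\oplus D$, padded with zero rows, can be simulated by products with $B$. The error on $B\oplus D$ is at least the error on the block $B$. It therefore suffices to find $B$ for which the event $\mathcal G=\{B\oplus D\in\mathcal W_\delta\}$ satisfies

$$\mathbf E\big[\|B-\widehat B\|_F^2\,\mathbf 1_{\mathcal G}\big]\ge\Big(\frac{c_\alpha}{s-1}-\epsilon'\Big)N^{1-s}\tag{13}$$

for arbitrarily small $\epsilon'$ and all large $N$. Averaging over $B$ then gives a fixed hard input.

#### The case $\alpha>1$

Here $\gamma<1/2$. Put $\kappa=\pi\cot\pi\gamma$, and define the positive measure $d\lambda(c)=\gamma\cos(\pi\gamma)\,c^{\gamma-1}dc$ on $(0,\infty)$. Then $\int(w+c)^{-1}d\lambda(c)=\kappa\gamma w^{\gamma-1}$.

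For $0<a<b$, let $q_c=\sqrt{(a+c)(b+c)}$ and

$$\tau(a,b)=\int\frac{\sqrt{ab}}{q_c}\,d\lambda(c),\qquad\Lambda(a,b)=\int\Big(1-\frac c{q_c}\Big)d\lambda(c).$$

Let $\eta_{a,b}$ be the measure on $[a,b]$ with density

$$\frac{\sqrt{(w-a)(b-w)}}{\pi w}\int\frac{c\,d\lambda(c)}{(w+c)\,q_c}.\tag{14}$$

We need three properties of this measure.

*Equilibrium.* Take the branch $\sqrt{(z-a)(z-b)}\sim z$ at infinity, and define

$$\mathcal C_c(z)=\frac1{z+c}-\frac{\sqrt{ab}}{q_cz}-\frac{c\sqrt{(z-a)(z-b)}}{q_c\,z(z+c)} .$$

The poles at $0$ and $-c$ cancel, and $z\,\mathcal C_c(z)\to1-\sqrt{ab}/q_c-c/q_c$ at infinity. Its jump across $[a,b]$ shows that $\mathcal C_c$ is the Cauchy transform of the contribution of $c$ to (14).

Integrate against $\lambda$. We find that $\eta_{a,b}$ has mass $\Lambda-\tau$. With $\psi(w)=\kappa w^\gamma-\tau\log w$, we also find that

$$\int\log|w-w'|\,d\eta_{a,b}(w')-\psi(w)$$

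increases on $(0,a)$, is constant on $[a,b]$, and decreases on $(b,\infty)$. By Fact B4, $\eta_{a,b}$ maximizes $\frac12\iint\log|w-w'|\,d\eta\,d\eta-\int\psi\,d\eta$ among measures of that mass.

*Density bound.* Since $(w-a)/(a+c)\le w/c$ and $(b-w)/(b+c)\le1$, the density (14) is at most

$$\frac1{\pi\sqrt w}\int\frac{\sqrt c}{w+c}\,d\lambda(c)=\gamma w^{\gamma-1}.$$

*The limit $b\to\infty$.* The density (14) increases with $b$. Put $\vartheta_c=(1+c/a)^{-1/2}$. Expanding $\mathcal C_c$ at zero gives $-\mathcal C_c(0)\to\vartheta_c/(2a)-(1-\vartheta_c)/c$. Beta integrals give

$$\int\vartheta_c\,d\lambda=\rho a^\gamma,\qquad\int\frac{1-\vartheta_c}c\,d\lambda=\frac{1-2\gamma}{2(1-\gamma)}\,\rho a^{\gamma-1}.$$

By monotone convergence, as $b\to\infty$,

$$\tau(a,b)\to\rho a^\gamma,\qquad\int\frac{d\eta_{a,b}(w)}w\to\frac{\rho a^{\gamma-1}}{2(s-1)}.\tag{15}$$

At $\rho a^\gamma=1$, the last expression equals $c_\alpha/(s-1)$.

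Now fix a small $\xi>0$, and define $a_0,a_1$ by $\rho a_0^\gamma=\xi$ and $\rho a_1^\gamma=1+2\xi$. The function $\Lambda$ is continuous, increasing in both arguments, and unbounded in $b$. So for any $b_1>a_1$ there is $b_0>b_1$ with $\Lambda(a_0,b_0)=\Lambda(a_1,b_1)=:\Lambda$. Write $\tau_k=\tau(a_k,b_k)$ and $\eta_k=\eta_{a_k,b_k}$. By (15), we can choose $\xi$ and then $b_1$ so that

$$\tau_1-\tau_0>1,\qquad\int w^{-1}d\eta_1>\frac{c_\alpha}{s-1}-\frac{\epsilon'}2 .$$

Set $d_k=\lfloor(\Lambda-\tau_k)N\rfloor$ and

$$V(x)=(\lceil\Lambda N\rceil+1)\log x+\kappa Nx^{-\gamma}.$$

This function is admissible in dimension $d_0$. Draw $UM^{1/2}$ from its $d_0\times d_0$ prior, and let $B=N^{-\alpha}UM^{1/2}$.

Under $\mathcal P_{d_k,0}$, the reciprocals $w_i=1/r_i$ have density proportional to

$$\Delta(w)\prod_iw_i^{\lceil\Lambda N\rceil-d_k}e^{-\kappa Nw_i^\gamma}.$$

By Fact B2 and the equilibrium property, $N^{-1}\sum_i\delta_{w_i}\to\eta_k$ in probability.

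The eigenvalues of $M$ have law $\mathcal P_{d_0,0}$, and we check that they have no distant outliers. Put the $w_i$ in random order and condition on all but one. The last has density proportional to $w^{j}e^{-\kappa Nw^\gamma}|p(w)|$, where $j=\tau_0N+O(1)$ and $\deg p<d_0$. Expansion in Legendre polynomials gives $|p(w)|\le(C(1+w))^{d_0}\int_1^2|p|$ for $w>0$. The conditional density is therefore at most

$$w^{j}(C(1+w))^{d_0}e^{-\kappa N(w^\gamma-2)}.$$

Its integral outside $[1/C',C']$ is at most $e^{-N}$ for a large constant $C'$. A union bound shows that Lemma 10 applies, so $\Pr(\mathcal G)\to1$.

For large $N$ we have $d_0-d_1\ge N$, so we may pad the strategy to $d_0-d_1$ samples. By Lemma 9(a) and the convergence to $\eta_1$, with probability tending to one,

$$\frac{\operatorname{Tr}R}N\ge\frac{c_\alpha}{s-1}-\frac{3\epsilon'}4 .$$

The event $\mathcal G$ depends only on $M$. Lemma 8(i) therefore gives $\mathbf E[\|B-\widehat B\|_F^2\mathbf 1_{\mathcal G}]\ge N^{-s}\,\mathbf E[\operatorname{Tr}R\ \mathbf 1_{\mathcal G}]$, and (13) follows.

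#### The case $\alpha=1$, with arbitrary forward and adjoint products

Fix a small $\tau>0$, a large $L_1$, and then a much larger $L_2$. Set

$$d=\lceil L_1N\rceil,\quad q=d+\lceil\tau N\rceil,\quad m_0=\lceil L_2N\rceil,\quad\kappa=\frac{\pi^2}{(\sqrt{L_1+\tau}+\sqrt{L_1})^2}.$$

Let $G_1$ and $G_2$ be independent standard Gaussian matrices of sizes $q\times d$ and $m_0\times d$. Define

$$W=\frac{G_1^*G_1}{\kappa N},\qquad B=\frac{G_2W^{-1/2}}{N\sqrt{m_0}} .$$

By Fact B3, the eigenvalue counting measure of $W$, divided by $N$, converges to the density

$$\frac{\kappa\sqrt{(w-a)(b-w)}}{2\pi w}\le\frac1{2\sqrt w},\qquad a,b=\frac{(\sqrt{L_1+\tau}\mp\sqrt{L_1})^2}\kappa .$$

The extreme eigenvalues converge to $a$ and $b$. Thus Lemma 10 applies to $W^{-1/2}/N$, with $\delta/3$ in place of $\delta$. For large $L_2$, the singular values of $G_2/\sqrt{m_0}$ are within $\delta/3$ of one with probability tending to one. Hence $\Pr(\mathcal G)\to1$. The matrix $B\oplus D$ has at most $2n$ rows once $n\ge m_0$.

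Write $B=(\kappa/(Nm_0))^{1/2}E$, where $E=G_2(G_1^*G_1)^{-1/2}$. Integrating out $G_1^*G_1$ shows that $E$ has the matrix $t$ density [19], proportional to $\det(I+E^*E)^{-(q+m_0)/2}$. By Fact B3,

$$\mathbf E\|E\|_F^2=\frac{m_0d}{q-d-1}.\tag{16}$$

Let the right and left queries span spaces of dimensions $N_1$ and $N_2$, with $N_1+N_2\le2N$. In bases adapted to these spaces, only the $(m_0-N_2)\times(d-N_1)$ block $E_{22}$ is unobserved. The induction in Lemma 8(ii) shows that its conditional density is proportional to the prior density.

Set $H=I+[E_{11},E_{12}]^*[E_{11},E_{12}]$, partitioned like the columns of $E$, and define

$$\Psi_1=H_{22}-H_{21}H_{11}^{-1}H_{12},\qquad\Psi_2=I+E_{21}H_{11}^{-1}E_{21}^*,$$

$$E'=\Psi_2^{-1/2}\big(E_{22}-E_{21}H_{11}^{-1}H_{12}\big)\Psi_1^{-1/2}.$$

Both $\Psi_1$ and $\Psi_2$ are known and dominate $I$. Block inversion of $H$ gives

$$\det(I+E^*E)=\det H\,\det\Psi_2\,\det(I+E'^*E').$$

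So $E'$ is conditionally a centered matrix $t$ variable, with $(m_0,d,q)$ replaced by $(m_0-N_2,\,d-N_1,\,q+N_2)$. By (16), every estimate of $E$ has mean squared error at least

$$\mathbf E\|\Psi_2^{1/2}E'\Psi_1^{1/2}\|_F^2\ge\mathbf E\|E'\|_F^2\ge\frac{(m_0-2N)(d-2N)}{(2+\tau)N}.$$

Therefore

$$N\,\mathbf E\|B-\widehat B\|_F^2\ge\frac{\kappa(L_1-2)(1-2/L_2)}{2+\tau},$$

and the right side can be made arbitrarily close to $\pi^2/8=c_1$.

It remains to restrict to $\mathcal G$. Shrink $\mathcal G$ by an event of vanishing probability so that $\|B\|_F^2\le C/N$ on it. Projecting $\widehat B$ onto this Frobenius ball cannot increase the error on $\mathcal G$, so we may assume $\|\widehat B\|_F^2\le C/N$. Fact B3 gives $\mathbf E\|B\|_F^4=O(N^{-2})$. By Cauchy–Schwarz, $\mathcal G^c$ contributes $o(1/N)$ to the mean squared error. This proves (13). ∎

## B Probability Theory

**Fact B1 (FKG inequality [17]).** Suppose a probability density $p$ on $\mathbb R^d$ satisfies $p(x\vee y)\,p(x\wedge y)\ge p(x)\,p(y)$. Then any two coordinatewise nondecreasing functions have nonnegative covariance, whenever it is defined.

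The condition holds for $\mathcal P_{d,p}$. Indeed, its density is a product of one-variable factors and the factors $(r_i-r_j)_+$ for $i<j$, and each of these satisfies the condition.

**Fact B2 (log-gases [18, Theorem 5.5.1]).** Let $\kappa,\gamma>0$, and suppose $d/N\to\beta>0$ and $j/N\to\tau>0$. Let $w\in(0,\infty)^d$ have density proportional to $\Delta(w)\prod_iw_i^je^{-\kappa Nw_i^\gamma}$. Then $N^{-1}\sum_i\delta_{w_i}$ converges in probability to the unique measure of mass $\beta$ that maximizes

$$\frac12\iint\log|w-w'|\,d\eta\,d\eta-\int(\kappa w^\gamma-\tau\log w)\,d\eta .$$

**Fact B3 (Gaussian matrices).** Let $G$ be a $q\times d$ standard Gaussian matrix.

- For $q>d+1$, we have $\mathbf E(G^*G)^{-1}=I/(q-d-1)$.
- Suppose $q/N\to\beta_1$ and $d/N\to\beta_2$, with $\beta_1>\beta_2>0$, and let $a,b=(\sqrt{\beta_1}\mp\sqrt{\beta_2})^2$. The eigenvalue counting measure of $G^*G/N$, divided by $N$, converges to the density $\sqrt{(x-a)(b-x)}/(2\pi x)$ on $[a,b]$ (Marchenko–Pastur). The extreme eigenvalues converge to $a$ and $b$ (Bai–Yin). Also $\mathbf E(\operatorname{Tr}(G^*G)^{-1})^2=O(1)$.
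- For a standard Gaussian vector $g$ and $S\succeq0$, we have $\Pr\{g^*Sg<\epsilon\operatorname{Tr}S\}\le\sqrt{e\epsilon}$. This follows from Markov's inequality and $\mathbf Ee^{-yg^*Sg}\le(1+2y\operatorname{Tr}S)^{-1/2}$.

**Fact B4 (logarithmic energy).** Let $\zeta$ be the difference of two finite measures on $\mathbb R$ with equal mass, finite logarithmic moments, and finite logarithmic energies. Then

$$\iint\log|x-y|\,d\zeta(x)\,d\zeta(y)=-\int_0^\infty\frac{|\widehat\zeta(\xi)|^2}\xi\,d\xi\le0,$$

with equality only if $\zeta=0$.
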